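# The Size of Multipedes in Byzantine Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among $n$ reliable asynchronous agents, any communication pattern that can inform an agent of an event contains a chain of fewer than $n$ messages that can do the same. If up to $f$ agents may be byzantine, the chain gives way to the multipede of Kuznets, Prosperi, Schmid, and Fruzsa. We ask how large a multipede can be when none of its messages can be spared. For runs in which no fault has yet occurred, the answer is $\Theta(n^{f+1})$ for every fixed $f\ge1$, and $2^{\Theta(n)}$ for $n=3f+1$. The lower bound holds for all protocols and for messages of any length. We also show that exponential size disappears once some resilience is given up: for fixed $\varepsilon>0$, every pattern has a subpattern of size $\exp(O(\sqrt n\log^6 n))$ that tolerates at most $\varepsilon n$ fewer faults.

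## 1 Introduction

An asynchronous agent learns about a remote event only through a chain of messages [6, 12]. Such a chain is a small object. However long the run, loops can be cut out until no agent occurs twice.

Kuznets, Prosperi, Schmid, and Fruzsa [11] extended this analysis to systems with up to $f$ *byzantine* agents. There, knowledge must be weakened to *hope*, and hope for an event requires a *multipede*. In particular, whichever $f$ other agents are suspected, some causal chain from a witness of the event must avoid them all. Conversely, Schlögl and Schmid [15] showed that $f+1$ disjoint chains of suitable messages suffice. Disjoint chains use at most $n+f$ links in total, and in a static network Menger's theorem says that nothing larger is ever needed.

Menger's theorem fails when paths have to respect time [3, 10]. Consequently, reliable communication in dynamic networks is governed by cuts rather than disjoint paths [13], and these cuts are hard to compute [16]. This leaves open how much communication a multipede may really require. *If the opportunities to communicate are dictated by a schedule, how many of them may have to be used before an agent can hope?*

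Related bounds suggest a small answer. Without faults, all-pairs connectivity in a temporal graph has certificates of worst-case size $\Theta(n^2)$ [1, 10]. In a static digraph, $2^f n$ edges preserve reachability from a source under any $f$ failures [2]. Fault-tolerant temporal spanners have been studied for the loss of all edges at one time instant [4]. We are not aware of earlier tight bounds for the loss of $f$ agents.

**Major contributions:** We determine the largest size $M(n,f)$ of a minimal multipede in runs without actual faults, up to a factor depending only on $f$:
$$\left\lfloor\frac{n-2}{f+1}\right\rfloor^{f+1}\le M(n,f)\le (n-f)\binom{n-1}{f}.$$
The lower bound is a schedule on which hope is attainable, but on which no protocol attains it if any one of that many messages is lost (Theorem 4). If every message arrives in the round in which it is sent, we still obtain $\Omega(n^{\lfloor f/2\rfloor+1})$ for fixed $f\ge2$ (Theorem 5). Thus, no bound of the form $g(f)\,n^{O(1)}$, like the one in [2], holds for directed temporal graphs with repeated contacts.

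Our technically most involved result points in the opposite direction. At a cost of $d$ in resilience, every pattern can be thinned to $\exp(O((n/d)^{7/2}\sqrt n\log^6n))$ links (Theorem 6).

**Paper organization:** Sect. 2 relates hope to cuts in communication patterns. Sect. 3 constructs large minimal multipedes, and Sect. 4 proves the thinning theorem. Sect. 5 lists what remains open.

## 2 Communication Patterns and Hope

We use the framework of [11]. A set $\mathcal A$ of $n$ asynchronous agents communicates by messages that may be delayed or lost. Recipients know the immediate sender, and there are no signatures. Round $t+\frac12$ lies between timestamps $t$ and $t+1$. At most $f$ agents become byzantine, where $1\le f\le n-2$. We fix an agent $i$, put $V=\mathcal A\setminus\{i\}$, and fix an external event $o$ that any agent may witness. We say that $i$ *hopes* at $(r,t)$ if $H_i\,\overline{\mathit{occurred}}(o)$ holds there. Here $\overline{\mathit{occurred}}(o)$ states that $o$ really occurred, and
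$$H_i\varphi\;:=\;\mathit{correct}_i\to K_i(\mathit{correct}_i\to\varphi).$$

A *link* is of one of two kinds. A *message* $(u,p)\to(v,q)$, with $u\ne v$ and $p<q$, is sent by $u$ in round $p+\frac12$ and delivered to $v$ in round $q-\frac12$. A *sighting* $(s,q-1)\to(v,q)$, where $s\notin\mathcal A$ is a formal source, is a correct occurrence of $o$ at $v$ in round $q-\frac12$. A *pattern* is a finite set of links. The *pattern of* $(r,t)$ consists of the links of $r$ with $q\le t$. A pattern is *tidy* if no agent sends one of its messages in a round in which that agent has a sighting.

A *path* is a sequence of links, each leaving the agent that the previous one entered, no earlier than that one arrived. Since loops can be replaced by waiting, we assume that no agent is repeated. A *leg* is a path from $s$ to $i$. A set $S\subseteq V$ *blocks* a pattern $G$ if every leg of $G$ visits $S$. For $F\subseteq V$, let $\kappa_F(G)$ be the least size of a set $Y$ such that $F\cup Y$ blocks $G$, and let $\kappa(G)=\kappa_\varnothing(G)$. These numbers are infinite if $i$ has a sighting.

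**Definition 1.** A pattern $G$ is an *$f$-multipede* if $\kappa(G)>f$. It is *minimal* if no proper subset is an $f$-multipede. $M(n,f)$ is the largest number of links in a minimal $f$-multipede on $n$ agents.

The multipede of [11, Def. 14] depends on the protocol. The next lemma, which combines known arguments, shows that Definition 1 is its protocol-independent counterpart for runs without actual faults.

**Lemma 2.**

*(a) Consider any non-excluding agent-context in which all agents are gullible, correctable, and delayable in the sense of [11], with any joint protocol. If no agent is faulty by $t$ in $r$, the pattern of $(r,t)$ is tidy, and $i$ hopes at $(r,t)$, then this pattern is an $f$-multipede.*

*(b) Suppose the environment may schedule any coherent set of events. There is a joint protocol for which every $f$-multipede is the pattern of a fault-free $(r,t)$ at which $i$ hopes.*

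*Proof.* (a) By delayability and non-exclusion, we may assume that $i$ witnesses nothing in round $t+\frac12$. For an empty fault buffer, [11, Theorem 15] states that, for every $f$-element $S\subseteq V$, some agent $w$ correctly witnesses $o$ in some round $m+\frac12$ and there is a causal path from $(w,m)$ to $(i,t)$ avoiding $S$. By tidiness, this path passes through $(w,m+1)$, so it yields a leg avoiding $S$.

(b) We use a variant of path flooding [7, 13]. Each agent keeps an initially empty list of $f$-element subsets of $V$. On perceiving $o$, it lists all of them. On receiving a list containing $S$ from an agent outside $S$, it lists $S$. When activated, it may send its list to any agents. Every pattern is realized by a fault-free run of this protocol, and a leg avoiding $S$ carries $S$ to $i$. On an $f$-multipede, therefore, the list of $i$ becomes complete.

Now take any point at which $i$ is correct and has a complete list. Choose an $f$-element $S\subseteq V$ containing all agents faulty so far. The first agent outside $S$ to list $S$ cannot have done so because of a message, so it correctly witnessed $o$. ∎

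## 3 Large Minimal Multipedes

We first explain the idea. Suppose $f$ disjoint legs, called *rows*, have $L$ agents each. A blocking set of size $f$ must take one agent from each row, so it is described by a word $y\in[L]^f$. For each $y$, we add a leg that avoids this set. It visits the row agents before the chosen ones, crosses a common *bridge*, and then visits the row agents after the chosen ones. The timing ensures that the same set both delays the arrival at the bridge and advances the deadline for leaving it, until exactly one crossing time remains. The use of failures as digits selecting one of many ranked paths is familiar from Parter's lower bound for fault-tolerant BFS structures [14]. Here each digit is read twice.

To *play* a sequence of agents means to schedule links along it in consecutive fresh rounds, each delivered in the round in which it is sent. Words are compared lexicographically. Given distinct agents $c_0$ and $v_{h,j}$, where $h\in[k]$ and $j\in[L]$, each $x\in[L]^k$ defines two routes from $s$ to $c_0$. Both traverse rows $1,\dots,k$ in this order, with $j$ increasing within each row. Route $x^-$ visits the $v_{h,j}$ with $j<x_h$, and route $x^+$ those with $j>x_h$. The links of these routes have *index* $x$.

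**Lemma 3.** *Let $y\in[L]^k$.*

*(a) Play all routes $x^-$ in decreasing order of $x$. If a path from $s$ to $c_0$ visits only row agents $v_{h,j}$ with $j<y_h$, then its last link has index at most $y$.*

*(b) Play all routes $x^+$ in increasing order of $x$. If a path from $s$ to $c_0$ visits only row agents $v_{h,j}$ with $j>y_h$, then its last link has index at least $y$.*

*Proof.* Regard $s$ as row $0$ and $c_0$ as row $k+1$. Suppose the path moves from row $g$ to row $h>g$ by a link of index $x$.

(a) We show $x_{<h}\le y_{<h}$ by induction along the path. Indices do not increase along it, so the induction hypothesis gives $x_{<g}\le y_{<g}$. If $g\ge1$, the link leaves $v_{g,x_g-1}$, whence $x_g\le y_g$. In all skipped rows, $x$ has digit $1$.

(b) We show $x_{\le h}\ge y_{\le h}$. Indices do not decrease, so the induction hypothesis gives $x_{\le g}\ge y_{\le g}$. In all skipped rows, $x$ has digit $L$. If $h\le k$, the link enters $v_{h,x_h+1}$, whence $x_h\ge y_h$. ∎

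We also use the *mirror image* of this lemma. It is obtained by reversing time and all links, and replacing every position and digit $j$ by $L+1-j$.

**Theorem 4** (Size of minimal multipedes). *Let $L=\lfloor (n-2)/(f+1)\rfloor$. Then*
$$L^{f+1}\le M(n,f)\le(n-f)\binom{n-1}{f}.$$
*More precisely, if $L\ge1$, there is a tidy $f$-multipede with $L^{f+1}$ messages that belong to every $f$-multipede contained in it.*

*Proof.* For the upper bound, keep one leg avoiding each $f$-element subset of $V$. Each has at most $n-f$ links.

For the lower bound, take rows $v_{h,1},\dots,v_{h,L}$ for $h\in[f]$ and a bridge $c_0,\dots,c_L$. Together with $i$, these are $(f+1)L+2\le n$ agents. Let $B_x$ be the route from $c_L$ to $i$ that traverses rows $f,\dots,1$ and visits, with $j$ increasing, the $v_{h,j}$ with $j>x_h$. The pattern has three phases.

1. For each $x\in[L]^f$ in decreasing order, play $x^-$ followed by the bridge, but leave the last bridge message in transit.
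2. For each $h$, play $s,v_{h,1},\dots,v_{h,L},i$.
3. For each $x$ in decreasing order, deliver the message left in transit for $x$, and then play $B_x$.

All links scheduled for $x$ have index $x$. By Phase 2, a blocking set of size at most $f$ must equal $S_y=\{v_{h,y_h}:h\in[f]\}$ for some $y$. But the links of index $y$ form a leg avoiding $S_y$. Hence, the pattern is an $f$-multipede.

Fix $y$ and an arbitrary leg avoiding $S_y$. Let
$$P=\{s,c_0\}\cup\{v_{h,j}:j<y_h\},\qquad Q=\{c_L,i\}\cup\{v_{h,j}:j>y_h\}.$$
Apart from bridge messages, a link that starts in $P$ ends at the next agent of the same row, at the first agent of a row, or at $c_0$. Thus, it ends in $P\cup S_y$. Symmetrically, apart from bridge messages, a link that ends in $Q$ starts in $Q\cup S_y$. The leg therefore stays in $P$ until $c_0$, crosses the bridge, and stays in $Q$ from $c_L$ on.

Its first part ends at $c_0$, so it lies in Phase 1. Its last part starts at $c_L$, so it lies in Phase 3. By Lemma 3(a), the link entering $c_0$ has index at most $y$. By the mirror image, the link leaving $c_L$ has index at least $y$. Indices do not increase in between. Hence, the leg uses all $L$ bridge messages of index $y$.

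Deleting any bridge message thus makes some $S_y$ a blocking set, and there are $L\cdot L^f$ bridge messages. ∎

By Lemma 2, hope is attainable on this pattern. In any context covered by Lemma 2(a), it is unattainable in a fault-free run whose pattern is a subset missing even one bridge message. This remains true if the protocol is tailored to the schedule and sends complete histories. For $n=3f+1$ and $f\ge3$, we get $2^{f+1}$ indispensable messages.

The construction keeps many messages in transit at once. The next theorem shows that long delays are not the cause of the exponential growth.

**Theorem 5** (Immediate delivery). *Let $f\ge2$, $k=\lfloor f/2\rfloor$, and $L=\lfloor(n-2)/(3k+1)\rfloor\ge1$. There is a tidy minimal $f$-multipede with at least $L^{k+1}$ messages in which every link $(u,p)\to(v,q)$ has $q=p+1$.*

*Proof.* First let $f=2k$. For each $h\in[k]$, take two rows $v_{h,j}$ and $w_{h,j}$ with $j\in[L]$, and agents $m_{h,j}$ with $j<L$. Add a bridge $c_0,\dots,c_L$. Let $B'_x$ lead from $c_L$ to $i$ through the $w$-rows $k,\dots,1$, visiting, with $j$ increasing, the $w_{h,j}$ with $j<x_h$.

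1. Play each $s,v_{h,1},\dots,v_{h,L},i$. Then play all pairs $v_{h,j},m_{h,j}$.
2. For each $x\in[L]^k$ in increasing order, play $x^+$, the bridge, and $B'_x$.
3. Play all pairs $m_{h,j},w_{h,j+1}$. Then play each $s,w_{h,1},\dots,w_{h,L},i$.

A blocking set of size at most $2k$ has the form $\{v_{h,y_h},w_{h,z_h}:h\in[k]\}$. If $z_h<y_h$ for some $h$, it is avoided by the leg that changes rows through $m_{h,z_h}$. Otherwise it is avoided by the leg of index $y$. So the pattern is an $f$-multipede.

Now take $z=y$ and a leg avoiding this set. From an agent $v_{h,j}$ with $j<y_h$, the leg could only escape through some $m_{h,j'}$ with $j'<y_h$. It would then run into $w_{h,y_h}$ in Phase 3. Hence, it visits no such $v_{h,j}$, and so uses no link of Phase 1. It follows that it visits no $m_{h,j}$ and no $w_{h,j}$ with $j>y_h$, and so uses no link of Phase 3.

The leg thus lies in Phase 2 and crosses the bridge. By Lemma 3(b) and its mirror image, it enters $c_0$ with index at least $y$ and leaves $c_L$ with index at most $y$. Indices do not decrease, so it uses all bridge messages of index $y$. All $L^{k+1}$ bridge messages therefore survive in every minimal $f$-multipede contained in the pattern.

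For odd $f$, add an agent $u$ and play $s,u,i$. In either case, at most $(3k+1)L+2$ agents are used. ∎

## 4 Thinning a Multipede

Both constructions have $\kappa=f+1$. We now show that a pattern with resilience to spare can be made much smaller. A single subpattern works for all sets $F$ of agents that might have to be discounted as faulty.

**Theorem 6** (Thinning). *For $1\le d\le n$, every pattern $G$ on $n$ agents has a subset $G'$ with*
$$|G'|\le\exp\!\Big(O\big((n/d)^{7/2}\sqrt n\,\log^6n\big)\Big)$$
*such that $\kappa_F(G')\ge\kappa_F(G)-d$ for all $F\subseteq V$.*

The plan is as follows. Blocking is certified by lower bounds on arrival times, and we greedily keep links that refute many false certificates. If this process gets stuck, the remaining certificates are spread over many times and are only slightly wrong. We then repair one of them by moving its times a little and deleting at most $d$ further agents.

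A *timetable* is a map $\pi\colon\mathcal A\cup\{s\}\to\mathbb N\cup\{\infty\}$ with $\pi(s)=0$ and $\pi(i)=\infty$. A link $(u,p)\to(v,q)$ *crosses* $(S,\pi)$ if $u,v\notin S$, $\pi(u)\le p$, and $q<\pi(v)$. A set $S$ blocks a pattern iff, for some timetable $\pi$, no link crosses $(S,\pi)$. Indeed, if none crosses, then by induction no path from $s$ avoiding $S$ reaches any $v$ before $\pi(v)$. Conversely, the earliest arrival times of such paths form a suitable timetable.

We fix the parameters
$$\ell=\lceil128(n/d)\ln n\rceil,\qquad N=\lceil\ell^{5/2}\sqrt n\,\ln^{3/2}n\rceil,\qquad b=2n,\qquad\Lambda=n^{14\ell+7},$$
$$\rho_k=b^{-3N(\ell+2-k)}\quad(1\le k\le\ell+1),\qquad\eta=\rho_1.$$
Thus, $\rho_{k+1}=b^{3N}\rho_k$ and $\log(1/\eta)=O((n/d)^{7/2}\sqrt n\log^6n)$.

**Lemma 7** (Repair). *Let $n$ exceed a suitable absolute constant, let $\eta\ge2^{-n}$, and let $i$ have no sighting in $G$. Suppose $(S,\pi)$ is a random pair with finite support, and each link of $G$ crosses it with probability at most $\eta^3$. Then $\kappa_S(G)\le d$ with positive probability.*

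*Proof of Theorem 6 from Lemma 7.* If $i$ has a sighting, keep only that link. Otherwise, keep one leg avoiding each non-blocking set. This preserves the family of blocking sets, so we may assume $|G|\le n2^n$. That already proves the theorem if $n$ is bounded or $\eta<2^{-n}$.

Consider all pairs $(S,\pi)$ such that $\kappa_S(G)>d$ and each $\pi(v)$, $v\in V$, is an arrival time in $G$ or $\infty$. There are $2^{O(n^2)}$ of them. For any nonempty collection of these pairs, Lemma 7 applied to the uniform distribution yields a link that crosses more than an $\eta^3$ fraction of the collection. Choosing such links repeatedly, we obtain a set $G'$ of $O(n^2\eta^{-3})$ links that together cross every pair.

If $F\cup Y$ blocks $G'$, then no link of $G'$ crosses the pair formed by $F\cup Y$ and its timetable of earliest arrivals. Hence, $\kappa_{F\cup Y}(G)\le d$, and $\kappa_F(G)\le|Y|+d$. ∎

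To prove Lemma 7, we need a variant of random-order ball carving [5, 8].

**Lemma 8.** *Let $D_1\subseteq\dots\subseteq D_{\ell+1}$ be undirected graphs on the same set of at most $n$ vertices. There are vertex sets $X_1,\dots,X_\ell$ with $\sum_k|X_k|\le n\ln n$ such that any two vertices in one component of $D_{k+1}-X_k$ have distance at most $2\ell$ in $D_k$.*

*Proof.* Order the vertices at random. Let $B_k(v)$ be the ball of radius $k$ around $v$ in $D_k$, and let $c_k(v)$ be its first element. Put $X_k=\{v:c_k(v)\ne c_{k+1}(v)\}$. Since the balls are nested,
$$\Pr[v\in X_k]=1-\frac{|B_k(v)|}{|B_{k+1}(v)|}\le\ln\frac{|B_{k+1}(v)|}{|B_k(v)|}.$$
Summing shows that some order meets the size bound. If $uv$ is an edge of $D_{k+1}-X_k$, then $B_k(u)\subseteq B_{k+1}(v)$, so $c_k(v)=c_{k+1}(v)$ comes no later than $c_k(u)$. By symmetry, they are equal. Thus, $c_k$ is constant on each component. ∎

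*Proof of Lemma 7.* The hypotheses give $\ell\le n$ and $\Lambda\le b^{N/2}$.

*Step 1: Coordinates.* Let $\tau\colon[0,1]\to\mathbb N\cup\{\infty\}$ be a nondecreasing step function such that each $\tau^{-1}(t)$ has length $\frac1{n-1}\sum_{v\in V}\Pr[\pi(v)=t]$. Given $\pi$, choose $x_v$ uniformly from $\tau^{-1}(\pi(v))$ for each $v\in V$. Then $\tau(x_v)=\pi(v)$, and $x_v$ has density at most $n$.

For distinct $u,v\in V$, let
$$U_{uv}=\{(a,a')\in[0,1]^2:\ \tau(a)\le p\text{ and }q<\tau(a')\text{ for some link }(u,p)\to(v,q)\text{ of }G\}.$$
This set lies strictly above the diagonal and is closed under decreasing $a$ and increasing $a'$. Fix a nondecreasing finite staircase $\Gamma_{uv}$ from $(0,0)$ to $(1,1)$ that contains the boundary between $U_{uv}$ and its complement in the square. Let $Q_\rho(u,v)$ be the set of points of the square within distance $\rho$ of $(x_u,x_v)$ in the maximum norm.

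A *hop* from $u$ to $v$ is a triple $(u,v,\Gamma)$, where $\Gamma$ is $\Gamma_{uv}$, the transpose of $\Gamma_{vu}$, or the diagonal. Transposing $\Gamma$ gives the reverse hop. A hop is *$\rho$-tight* if $\Gamma$ meets $Q_\rho(u,v)$. For each hop, fix a map $[0,1]\to[0,1]$ whose graph lies in $\Gamma$. A *walk* $\omega$ is a sequence of at most $2\ell+1$ consecutive hops, and $T_\omega$ is the composition of their maps. These maps do not depend on the random outcome.

For $k\le\ell$, a *$k$-cell* is a $b$-adic subinterval of $[0,1)$ of length $b^j\rho_k$ with $N<j\le2N$. Each has $b$ equal *subcells*. Let $\omega,\omega'$ be walks from the same agent to distinct agents $u,v$. The pair $(\omega,\omega')$ *excludes* a subcell $J$ if
$$(T_\omega(\xi),T_{\omega'}(\xi'))\in U_{uv}\quad\text{for some }\xi\ge\sup J\text{ and }\xi'\le\inf J.$$
For a set $R$ of walks from one agent, let $Z(k,R)$ consist of the points $\xi$ with the following property. Pairs from $R$ exclude at least $Nb/\ell$ of the $Nb$ subcells of the $k$-cells containing $\xi$, but they exclude no subcell that contains $\xi$ itself.

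The measure of $Z(k,R)$ is at most $e^{-N/\ell}$. To see this, choose a largest $k$-cell uniformly, and descend $N$ times into a uniformly chosen non-excluded subcell, stopping if there is none. The set $Z(k,R)$ is a union of smallest subcells. If $\theta_1,\dots,\theta_N$ are the excluded fractions on the way to one of them, it is reached with probability equal to its length times $\prod_j(1-\theta_j)^{-1}\ge e^{N/\ell}$.

*Step 2: A typical outcome.* We claim that the following hold simultaneously with probability $1-o(1)$.

- **(A)** $Q_\eta(u,v)\not\subseteq U_{uv}$ for all distinct $u,v\in V\setminus S$.
- **(B)** If $v\in V\setminus S$ and $|y-x_v|\le\rho_{\ell+1}$, then no sighting reaches $v$ before $\tau(y)$, and no link from $v$ to $i$ leaves at or after $\tau(y)$.
- **(C)** For every hop $(u,v,\Gamma)$ and every $\delta\ge\eta$, the interval $\{a':(a,a')\in\Gamma,\ |a-x_u|\le\delta\}$ has length at most $n^6\delta$.
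- **(D)** For all $k\le\ell$ and $c\in V$, the point $x_c$ is farther than $2\ell\Lambda\rho_k$ from every multiple of $b^N\rho_k$.
- **(E)** $x_c\notin Z(k,R)$ for all $k\le\ell$, all $c\in V$, and all sets $R$ of at most $4\sqrt{n\ell}$ walks from $c$.

For (A), divide the unit square into $\eta^{-2}$ closed grid squares. Failure puts $(x_u,x_v)$ in a grid square contained in $U_{uv}$. A fixed link witnessing the lower right corner of that square then crosses $(S,\pi)$. So the failure probability is at most $n^2\eta^{-2}\eta^3$.

For (B), the values $y$ satisfying the conclusion form an interval that depends only on $v$. If $v\notin S$ and $x_v$ is outside it, then the first sighting of $v$ or the last link sent from $v$ to $i$ crosses. Adding the chance that $x_v$ is near an endpoint gives a failure probability of at most $n(2\eta^3+4n\rho_{\ell+1})$.

For (C), fix a hop and $\delta$. As a function of $x_u$, the length has integral at most $2\delta$, because almost every $a'$ belongs to exactly one point of $\Gamma$. By Markov's inequality, the length exceeds $n^6\delta/2$ with probability at most $4n^{-5}$. Take a union bound over at most $3n^2$ hops and the at most $n+2$ values $\delta=2^j\eta\le2$. Other $\delta\le1$ follow by rounding up, and larger ones are trivial.

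Condition (D) fails with probability at most $4\ell^2n^2\Lambda b^{-N}$.

For (E), there are at most $(3n)^{2\ell+2}$ walks from each agent, hence $\exp(O(\ell^{3/2}\sqrt n\ln n))$ triples $(k,c,R)$. Each fails with probability at most $ne^{-N/\ell}$, and $N/\ell\ge\ell^{3/2}\sqrt n\ln^{3/2}n$.

From now on, fix an outcome satisfying (A)–(E). Let $(u,v,\Gamma)$ be a $\rho$-tight hop, let $\delta\ge\rho\ge\eta$, and let $(a,a')\in\Gamma$. Compare $(a,a')$ with a point of $\Gamma\cap Q_\rho(u,v)$, using (C) if $|a-x_u|\le\delta$ and the monotonicity of $\Gamma$ otherwise. This gives
$$a\le x_u+\delta\ \Rightarrow\ a'\le x_v+n^7\delta,\qquad a\ge x_u-\delta\ \Rightarrow\ a'\ge x_v-n^7\delta.$$
Iterating these implications forwards and backwards along a walk $\omega$ of $\rho$-tight hops from $c$ to $v$, we obtain
$$|\xi-x_c|\le\delta\ \Rightarrow\ |T_\omega(\xi)-x_v|\le\Lambda\delta,\tag{1}$$
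$$\xi>x_c+\Lambda\delta\ \Rightarrow\ T_\omega(\xi)>x_v+\delta,\qquad \xi<x_c-\Lambda\delta\ \Rightarrow\ T_\omega(\xi)<x_v-\delta.\tag{2}$$

*Step 3: Clusters.* Define two increasing sequences of graphs on $V\setminus S$. In $D_k$, two agents are adjacent if some hop between them is $\rho_k$-tight. In $E_k\subseteq D_k$, they are adjacent if the diagonal hop is $\rho_k$-tight, that is, if $|x_u-x_v|\le2\rho_k$. Apply Lemma 8 to both sequences. Fix $k$ such that the union $X$ of the two sets with index $k$ has size at most $2n\ln n/\ell\le d/2$.

Call the components of $D_{k+1}-X$ *clusters* and those of $E_{k+1}-X$ *classes*. Each class lies in one cluster. On the line of $x$-values, consecutive classes are separated by gaps greater than $2\rho_{k+1}$. Number the classes from left to right, and let $\operatorname{rk}(v)\in[n]$ be the number of the class of $v$.

Fix a cluster $C$ and an agent $c\in C$. For each class in $C$, choose a representative and a walk of at most $2\ell$ hops from $c$ to it, all $\rho_k$-tight. Reach the other members of the class by appending one diagonal hop. Members of a class differ by at most $4\ell\rho_k$, so this hop is $2\ell\rho_k$-tight. We obtain walks $\omega_v$ of $2\ell\rho_k$-tight hops for all $v\in C$, and the maps $T_v=T_{\omega_v}$ coincide within each class.

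No pair $(\omega_u,\omega_v)$ excludes a subcell containing $x_c$. Otherwise, (D) and (2) would give a point $(a,a')\in U_{uv}$ with $a>x_u+\eta$ and $a'<x_v-\eta$. This would imply $Q_\eta(u,v)\subseteq U_{uv}$, contrary to (A).

*Step 4: Repairing one cluster.* Let $I$ be a $k$-cell containing $x_c$, and let $\xi_0>\dots>\xi_{2n}$ be the endpoints of its subcells. For a *shift* $\sigma\in\{0,\dots,n-1\}$, put
$$y_v=T_v(\xi_{\sigma+\operatorname{rk}(v)})\qquad(v\in C).$$
By (1),
$$|y_v-x_v|\le\Lambda b^{2N}\rho_k\le\rho_{k+1}.\tag{3}$$
Call $(u,v)$ a *conflict* if $(y_u,y_v)\in U_{uv}$. A conflict has $y_u<y_v$. Equal ranks give $y_u=y_v$, and $\operatorname{rk}(u)>\operatorname{rk}(v)$ gives $y_u>y_v$ by (3). Hence, $\operatorname{rk}(u)<\operatorname{rk}(v)$. The pair $(\omega_u,\omega_v)$ therefore excludes all subcells between $\xi_{\sigma+\operatorname{rk}(v)}$ and $\xi_{\sigma+\operatorname{rk}(u)}$. We call them the *span* of the conflict. A span has between $1$ and $n$ subcells.

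We claim that, for some $I$ and $\sigma$, every matching of conflicts has fewer than $d|C|/(4n)$ edges. Suppose not. We derive a contradiction by sampling, as in the Katz–Trevisan bound for locally decodable codes [9].

Fix $I$, and choose for each shift a matching of at least $d|C|/(4n)$ conflicts. Let each chosen conflict distribute one unit of weight evenly over its span. The total weight is at least $d|C|/4$.

Fix a subcell $J$ and an agent $w\in C$. For each shift $\sigma$, at most one chosen conflict involves $w$. Its span has $\xi_{\sigma+\operatorname{rk}(w)}$ as an endpoint, so it gives $J$ weight at most $1/g$, where $g\ge1$ counts the subcells from this point to the far end of $J$. Each value of $g$ occurs for at most two shifts. Thus, conflicts involving $w$ give $J$ weight at most $2\sum_{g\le n}1/g\le4\ln n$.

Let $m_J$ be the largest size of a matching of pairs $u,v\in C$ whose walks exclude $J$. The $2m_J$ endpoints of such a matching meet all these pairs, so $J$ receives weight at most $8m_J\ln n$. The average of $m_J$ over the $2n$ subcells of $I$ is therefore at least
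$$\frac{d|C|}{64\,n\ln n}\ge\frac{2|C|}{\ell}.$$
Call $J$ *rich* if $m_J\ge|C|/\ell$. Since always $m_J\le|C|/2$, at least a $2/\ell$ fraction of the subcells of $I$ are rich. Over the $N$ choices of $I$, there are at least $2Nb/\ell$ rich subcells.

Put each $\omega_v$, $v\in C$, into $R$ independently with probability $\lambda=\min\{1,\sqrt{\ell/|C|}\}$. A rich subcell escapes exclusion by pairs from $R$ with probability at most $(1-\lambda^2)^{m_J}\le1/e$. By Markov's inequality, more than half of the rich subcells escape with probability at most $2/e$, and $|R|>4\sqrt{n\ell}$ with probability at most $1/4$. Since $2/e+1/4<1$, some $R$ avoids both events. It excludes at least $Nb/\ell$ subcells and, by Step 3, none containing $x_c$. So $x_c\in Z(k,R)$, contradicting (E). This proves the claim.

*Step 5: The new timetable.* In each cluster, fix $I$ and $\sigma$ as in the claim and delete the endpoints of a maximal matching of conflicts. Together with $X$, the deleted agents form a set $Y$ with $|Y|\le d/2+d/2=d$. Let $\pi'$ be a timetable with $\pi'(v)=\tau(y_v)$ for all $v\in V\setminus(S\cup Y)$.

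We check that no link crosses $(S\cup Y,\pi')$. Links leaving $i$ never cross. Sightings and links into $i$ do not cross, by (B), (3), and the assumption that $i$ has no sighting. A crossing link from $u\in V$ to $v\in V$ would give $(y_u,y_v)\in U_{uv}$. By (A) and (3), the connected set $Q_{\rho_{k+1}}(u,v)$ would meet both $U_{uv}$ and its complement, and hence would meet $\Gamma_{uv}$. Then $u$ and $v$ would lie in one cluster and form a conflict, but every conflict has lost an endpoint.

Thus, $S\cup Y$ blocks $G$. ∎

The condition $\kappa>2f$ is the one that characterizes reliable communication in dynamic networks [13]. Under it, minimal multipedes of exponential size can always be avoided.

**Corollary 9.** *Every pattern $G$ with $\kappa(G)>2f$ contains an $f$-multipede with $\exp(O(n^{8/9}\log^6n))$ links. If $f\ge\varepsilon n$ for fixed $\varepsilon>0$, then $\exp(O(\sqrt n\log^6n))$ links suffice.*

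*Proof.* If $f\le n^{8/9}$, use the upper bound of Theorem 4. Otherwise, and for the second statement, apply Theorem 6 with $d=f$. ∎

Some dependence on $n/d$ in Theorem 6 is unavoidable. Take $d+1$ copies of the pattern from Theorem 4, each with $k\ge1$ rows and $L=2$, sharing only $s$ and $i$. They use $(d+1)(2k+3)+1$ agents, and $\kappa$ is additive over the copies. A subset that loses at most $d$ in $\kappa$ must preserve $\kappa$ in some copy. It therefore has at least $2^{k+1}=2^{\Omega(n/d)}$ messages.

## 5 Conclusions

The mere possibility of byzantine faults changes the size of a minimal causal structure from linear to $\Theta(n^{f+1})$ for fixed $f$, and to exponential for $n=3f+1$. Any sufficient condition for hope that covers all multipedes must therefore accommodate structures far larger than $f+1$ disjoint chains. Exponential size persists if a constant amount of resilience is given up, but not if a linear amount is.

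Three questions remain open. First, we do not know whether polynomially many links suffice when the loss is $\varepsilon n$. Second, for immediate delivery, our bounds place the exponent between $\lfloor f/2\rfloor+1$ and $f+1$. Third, Theorem 6 selects links with the whole pattern in view and does not bound message length. It would be useful to know how much thinning agents can achieve from their local histories alone.
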